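\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\OU}{\mathsf{OU}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\N}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sub-Gaussian distributions with Lipschitz scores\\ are bi-Lipschitz images of the Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

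\begin{document}
\maketitle

\begin{abstract}
He, Lei, Shao and Zhang (2025) proved Poincar\'e and log-Sobolev inequalities for every distribution $\mu$ on $\R^d$ with two properties:
\begin{itemize}
\item[](1) Every distribution along the Ornstein--Uhlenbeck process started at $\mu$ has an $L$-Lipschitz score.
\item[](2) For $X\sim\mu$, the norm $\norm X$ is $\lambda$-sub-Gaussian.
\end{itemize}
We show that such a distribution is the standard Gaussian in different coordinates. It is the image of the Gaussian under an $\cO(1+\lambda)^{L+1}$-Lipschitz bijection whose inverse is $5\sqrt L$-Lipschitz. The exponent $L+1$ is optimal. The heat flow map of Kim and Milman need not be Lipschitz under these assumptions, even in the plane.

The result follows from a dimension-free criterion. Suppose that at a \emph{single} time $s$ of stochastic localization, the localized measure is sub-Gaussian with variance proxy $c/s$ \emph{with probability one half}, where $c$ is a small universal constant. Then $\mu*\N(0,\Id/s)$ is exactly a bi-Lipschitz image of a Gaussian, with universal distortion. In particular, the Ornstein--Uhlenbeck process turns every $L^2$ density into such an image after a universal time, and the distortion tends to $1$ exponentially fast, uniformly in the dimension.

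The same construction upgrades two classical log-Sobolev criteria to Lipschitz transport at their sharp thresholds: Wang's criterion, and the criterion for Gaussian mixtures with unbounded centers. It also shows that every sub-Gaussian log-concave distribution is a Lipschitz image of the Gaussian.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Let $\gamma$ be the standard Gaussian distribution on $\R^d$. A distribution $\mu$ is a \emph{$K$-Lipschitz image} of $\gamma$ if $\mu=S_\#\gamma$ for a $K$-Lipschitz map $S$. One such map transfers many properties at once: the Poincar\'e and log-Sobolev inequalities with constant $K^2$, the Gaussian isoperimetric inequality, and lower bounds on all eigenvalues of the Langevin generator \cite{BGL14,Mil18}. When $S^{-1}$ is also Lipschitz, the comparisons go both ways. Such invertible maps are the ones that bi-Lipschitz normalizing flows try to learn (see, e.g., \cite{IS26}).

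Smoothness of the potential and a moment bound imply none of this, and sampling can then take exponentially many queries \cite{HZ25}. Analyses of diffusion models usually assume more. Let $\xi^{\OU}_t$ be the law at time $t$ of the Ornstein--Uhlenbeck process (OU process) started at $\mu$.

\begin{assumption}\label{as:smooth}
For some $L\ge1$, the potential $-\log\xi^{\OU}_t$ is $L$-smooth for every $t>0$.
\end{assumption}

He, Lei, Shao and Zhang \cite{HLSZ25} asked what this assumption says about $\mu$. For constant $L$ they obtained a sampler with polynomial query complexity. When $\norm X$ is also $\lambda$-sub-Gaussian, they proved Poincar\'e and log-Sobolev inequalities with constant $\cO(\lambda)^{2(L+1)}$. They pointed out that the bound given by transport maps is vacuous here, because the integral that controls the Lipschitz constant diverges.

This reflects a general gap between functional inequalities and transport. Caffarelli's theorem \cite{Caf00} gives Lipschitz maps onto strongly log-concave distributions. The heat flow map of Kim and Milman \cite{KM12} handles compactly supported semi-log-concave distributions and Gaussian mixtures with bounded centers \cite{MS23}, bounded perturbations with a Hessian bound \cite{Nee22}, and log-Lipschitz perturbations \cite{FMS24,BP24}. See \cite{Ste26} for further estimates, and \cite{Gwo26a,Gwo26b} for recent analogues for the Brenier map. The heat flow arguments need a bound that holds at \emph{every} point of space and is integrable over \emph{all} times. To our knowledge, none of these constructions works when this is replaced by a tail bound, although tail bounds have long been known to give log-Sobolev inequalities \cite{Wan97,Bob99,WW16,CCNW21}. This leads to the following question.
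\begin{quote}
\emph{Is a sub-Gaussian distribution that satisfies Assumption~\ref{as:smooth} a Gaussian in different coordinates? More generally, can information about typical points produce a map that is Lipschitz everywhere?}
\end{quote}
We answer both parts affirmatively.

\subsection{Main results}

Throughout, $C$ denotes a universal constant. We allow three ways of measuring the tails of $X\sim\mu$ by a scale $\Lambda$.

\begin{assumption}\label{as:tail}
One of the following holds.
\begin{itemize}
\item[(a)] $\E\, e^{\norm X^2/\lambda^2}\le e$, and $\Lambda=\lambda$.
\item[(b)] $\E\, e^{\ip v{X-\E X}}\le e^{\sigma^2\norm v^2/2}$ for all $v\in\R^d$, and $\Lambda=\sigma d^{1/4}$.
\item[(c)] $1+\chi^2(\mu\,\|\,\rho)\le e^D$ for some $m$-strongly log-concave $\rho$, and $\Lambda=\sqrt{(1+D)/m}$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:tail}, there is a bijection $S:\R^d\to\R^d$ with $S_\#\gamma=\mu$ and
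\[
\frac{\norm{x-y}}{5\sqrt L}\ \le\ \norm{S(x)-S(y)}\ \le\ \big(C(1+\Lambda)\big)^{L+1}\norm{x-y}\qquad\text{for all }x,y\in\R^d .
\]
If Assumption~\ref{as:smooth} is replaced by log-concavity, then $\mu$ is a $C\Lambda$-Lipschitz image of $\gamma$.
\end{theorem}

A log-Sobolev inequality forces sub-Gaussian tails. So under Assumption~\ref{as:smooth}, having sub-Gaussian tails, satisfying a log-Sobolev inequality, and being a bi-Lipschitz image of $\gamma$ are equivalent.

Case (a) is the hypothesis of \cite{HLSZ25}, and squaring the Lipschitz constant recovers their functional inequalities. In that case $\lambda^2\ge d/L$ by the Cram\'er--Rao inequality. For constant $L$ and $\sigma$, case (b) lowers their bound from order $d^{L+1}$ to order $d^{(L+1)/2}$, and case (c) removes the dimension. Appendix~\ref{sec:examples} shows that the exponent $L+1$ is optimal, and that the Kim--Milman map can fail to be Lipschitz under both sets of hypotheses.

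\bigskip
Theorem~\ref{thm:main} rests on a general criterion that involves no smoothness or convexity. Let $X(s)=sX+B(s)$, where $B$ is a Brownian motion independent of $X$. Let $\xi_s$ be the law of $X(s)$, and let $\nu_s$ be the conditional law of $X$ given $X(s)$. Call a distribution $\nu$ \emph{$(\theta,D)$-sub-Gaussian} if there is $c\in\R^d$ with
\[
\log\E_{X\sim\nu}\,e^{\ip v{X-c}}\le\tfrac\theta2\norm v^2+D\qquad\text{for all }v\in\R^d.
\]

\begin{condition}[with parameters $s,\theta>0$ and $D\ge0$]\label{cond:typ}
With probability at least $1/2$ over $X(s)$, the distribution $\nu_s$ is $(\theta,D)$-sub-Gaussian.
\end{condition}

For distributions $\pi,\pi'$, let $\Delta(\pi,\pi')$ be the infimum of $\log K$ over all bijections $S$ with $S_\#\pi=\pi'$ such that $S$ and $S^{-1}$ are both $K$-Lipschitz.

\begin{theorem}\label{thm:crit}
Let $\mu$ be any probability measure on $\R^d$ that satisfies Condition~\ref{cond:typ} with $\varepsilon:=s\theta\le1/2000$. Then
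\[
\Delta\big(\xi_s,\N(0,s\,\Id)\big)\le C\big(\varepsilon+\sqrt{\varepsilon D}+\varepsilon D\big).
\]
\end{theorem}

Nothing is assumed about the other half of the observations, where $\nu_s$ may have arbitrarily large covariance. This makes the condition stable under changes of measure. One consequence is a form of hypercontractivity for transport maps.

\begin{corollary}\label{cor:hyper}
If $1+\chi^2(\mu\,\|\,\gamma)\le e^D$, then for every $t\ge5$,
\[
\Delta(\xi^{\OU}_t,\gamma)\le C\big(e^{-t}\sqrt{1+D}+e^{-2t}(1+D)\big).
\]
\end{corollary}

For example, $\mu$ can be $\gamma$ conditioned on an arbitrary set of measure $1/2$. The corollary remains true if $\chi^2(\mu\,\|\,\gamma)$ is replaced by the divergence from the uniform distribution on $\{\pm1\}^d$.

\bigskip
In each fixed dimension, the construction reaches the exact thresholds known for the log-Sobolev inequality.

\begin{theorem}\label{thm:sharp}
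Suppose $\E_{X\sim\mu}\,e^{\alpha\norm X^2}<\infty$ for some $\alpha>0$.
\begin{itemize}
\item[(i)] For every $r>1/(2\alpha)$, the distribution $\mu*\N(0,r\,\Id)$ is a bi-Lipschitz image of $\gamma$.
\item[(ii)] If $\mu\propto e^{-V}$ and $V+\frac\ell2\norm\cdot^2$ is convex for some $0\le\ell<2\alpha$, then $\mu$ is a Lipschitz image of $\gamma$.
\end{itemize}
\end{theorem}

The corresponding log-Sobolev inequalities are due to Wang and Wang \cite{WW16} and to Wang \cite{Wan97}. Even those can fail when $r<1/(2\alpha)$ \cite{BJPR22} and when $\ell>2\alpha$ \cite{CW07}.

Finally, we treat the mixtures of strongly log-concave distributions studied in \cite{HLSZ25}, now with unbounded centers.

\begin{theorem}\label{thm:mix}
Let $\rho$ be $m$-strongly log-concave and $L$-log-smooth. Suppose $\E_{W\sim\pi}\,e^{\alpha\norm W^2}\le e^D$ for some $\alpha\ge500L^2/m$. Then $\pi*\rho=S_\#\gamma$ for a bijection $S$ with
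\[
\Lip(S)\le \frac K{\sqrt m},\qquad \Lip(S^{-1})\le K\sqrt L,\qquad K=\exp\Big(C+\frac{CDL^2}{\alpha m}\Big).
\]
\end{theorem}

These are existence results, and we do not claim that the maps can be computed efficiently. Two of the log-Sobolev constants they imply are weaker than known ones, so there the new content is the map. For bounded centers, \cite{HLSZ25} has a better constant than Theorem~\ref{thm:mix} gives. For log-concave $\mu$, case (b) matches Bizeul's bound $\cO(\sigma^2\sqrt d)$ \cite{Biz23}, which has since been improved in \cite{LZ26} and made dimension-free in the preprint \cite{Ope26}. We do not know whether a dimension-free map exists in that case.

\subsection{Technical overview}

\paragraph{Two phases}
Following \cite{HLSZ25}, we cut the process at a small localization time $s_0$, that is, at a large OU time $T$. Under Assumption~\ref{as:smooth}, the Kim--Milman flow carries $\xi^{\OU}_T$ to $\mu$ with Lipschitz constant $e^{(L+1)T}$. The difficulty is to carry $\gamma$ exactly onto $\xi^{\OU}_T$. However large $T$ is, the density $e^f=\xi^{\OU}_T/\gamma$ can have deep creases far out in the tails. The function $f$ is then not Lipschitz, and the heat flow pulls apart the two sides of a crease.

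\paragraph{Moving mass along a Lyapunov vector field}
We move mass in a different direction. Far from the bulk, Gaussian mass decays quickly in the outward direction, so a short outward shift changes the density by a large factor. We construct one Lipschitz vector field that points outward in this sense, and we rearrange mass monotonically along each of its flow lines. The resulting map depends only on first derivatives of $f$. It requires that $\norm{\nabla f}$ be dominated by a function with a small Lipschitz constant. The radial field works in a fixed dimension. Dimension-free bounds need a field adapted to $f$.

\paragraph{From typical observations to all points}
After rescaling, $\xi_s$ has density $e^H$ with respect to $\gamma$, where $H$ is convex. Condition~\ref{cond:typ} says that at half of the points, a flat paraboloid lies above $H$ and nearly touches it. This lets us write $H=\widetilde H-G$, where $\widetilde H$ has a small Hessian and $\sqrt G$ has a small Lipschitz constant on all of $\R^d$. Caffarelli's theorem handles $\widetilde H$, and the rearrangement handles $G$.

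Several tools are classical. We use the sup-inf regularization of Lasry and Lions \cite{LL86}, the semigroup solution of the Poisson equation familiar from Stein's method, and one-dimensional rearrangement in the spirit of Knothe \cite{Kno57}.

\subsection{Organization}
Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:lyap} constructs the transport map. Section~\ref{sec:first} proves Theorem~\ref{thm:crit} and Corollary~\ref{cor:hyper}. Section~\ref{sec:appl} proves Theorems~\ref{thm:main}, \ref{thm:sharp} and~\ref{thm:mix}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
A distribution and its density share a symbol, and $\zeta$ is a standard Gaussian vector independent of everything else. We write $\pi^f$ for the probability measure proportional to $e^f\pi$. If $F_\#\gamma=\rho$, then $F_\#\gamma^{f\circ F}=\rho^f$. The norm of $L^2(\gamma)$ is $\norm\cdot_2$. The OU semigroup is $P_tg(x)=\E\,g(e^{-t}x+\sqrt{1-e^{-2t}}\,\zeta)$. The Gaussian divergence of a vector field $w$ is
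\[
\delta w(x)=\ip x{w(x)}-\operatorname{div}w(x),
\]
so that $\partial_tP_tg=-\delta\nabla P_tg$ and $\nabla P_tg=e^{-t}P_t\nabla g$.

\subsection{Transport maps and functional inequalities}
The quantity $\Delta$ is symmetric and satisfies the triangle inequality. It is unchanged when either argument is translated, or both are dilated by the same factor.

We use these standard facts \cite{BGL14}. First, $\Var_\gamma f\le\E_\gamma\norm{\nabla f}^2$. Second, a $K$-Lipschitz function $\psi$ satisfies $\gamma(\psi\le\E_\gamma\psi-x)\le e^{-x^2/(2K^2)}$ for $x\ge0$. Third, if $\gamma(E)\ge1/2$, then the Gaussian isoperimetric inequality gives $\gamma(\operatorname{dist}(\cdot,E)>x)\le\Pr[\zeta_1>x]$ for $x\ge0$, and hence
\begin{equation}\label{eq:dist}
\norm{\operatorname{dist}(\cdot,E)}_2^2\le\tfrac12 .
\end{equation}
We also use the variational inequality
\begin{equation}\label{eq:DV}
\E_p\,g\le\KL(p\,\|\,q)+\log\E_q\,e^g .
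\end{equation}

\begin{theorem}[Caffarelli \cite{Caf00}; see also \cite{FGP20}]\label{thm:caf}
Let $\rho\propto e^{-U}$, where $U$ is $m$-strongly convex and $\nabla U$ is $L$-Lipschitz. The Brenier map $F$ from $\gamma$ to $\rho$ is a bijection with $\Lip(F)\le m^{-1/2}$ and $\Lip(F^{-1})\le L^{1/2}$.
\end{theorem}

The three lemmas of this section are known. Their proofs are in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:compact}
Suppose $\pi_n\to\pi$ and $\pi_n'\to\pi'$ weakly, $(S_n)_\#\pi_n=\pi_n'$, and $k\norm{x-y}\le\norm{S_n(x)-S_n(y)}\le K\norm{x-y}$ for all $n,x,y$. Then some map $S$ with the same bounds satisfies $S_\#\pi=\pi'$. If $k>0$, it is a bijection.
\end{lemma}

\subsection{The stochastic localization process and the OU process}
Given $X(s)=z$, the localized measure is $\nu_s(\mathrm dx\,|\,z)\propto e^{\ip zx-s\norm x^2/2}\mu(\mathrm dx)$. For $s=1/(e^{2t}-1)$, the vector $X(s)/s$ has law $\mu*\N(0,\Id/s)$, and $X(s)/\sqrt{s(1+s)}$ has law $\xi^{\OU}_t$. Differentiating the density twice gives (see Section 3 of \cite{HLSZ25})
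\begin{equation}\label{eq:hess}
\nabla^2\log\frac{\xi^{\OU}_t}{\gamma}(y)=s(1+s)\,\cov\Big(\nu_s\big(\cdot\,\big|\sqrt{s(1+s)}\,y\big)\Big)-s\,\Id\ \succeq\ -s\,\Id .
\end{equation}

\subsection{The heat flow map}

\begin{lemma}[\cite{KM12,MS23}]\label{lem:KM}
Let $0<T\le\infty$, with the convention $\xi^{\OU}_\infty=\gamma$. Suppose
\[
-\alpha_t\,\Id\preceq\nabla^2\log(\xi^{\OU}_t/\gamma)\preceq\beta_t\,\Id\qquad(0<t<T),
\]
where $\alpha_t,\beta_t\ge0$ are continuous in $t$ and $\int_0^T\beta_t\dd t<\infty$. Then $S_\#\xi^{\OU}_T=\mu$ for a map with $\Lip(S)\le\exp\int_0^T\beta_t\dd t$. If also $\int_0^T\alpha_t\dd t<\infty$, then $S$ is a bijection and $\Lip(S^{-1})\le\exp\int_0^T\alpha_t\dd t$.
\end{lemma}

\begin{lemma}[a variant of results in \cite{FMS24,BP24}]\label{lem:loglip}
If $g\in C^1(\R^d)$ is $\ell$-Lipschitz, then $\Delta(\gamma^g,\gamma)\le\ell+\ell^2/2$.
\end{lemma}

\section{Transport along a Lyapunov vector field}\label{sec:lyap}

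The goal of this section is to extend Lemma~\ref{lem:loglip} from bounded gradients to gradients of linear growth.

\begin{theorem}\label{thm:pert}
Let $f:\R^d\to\R$ be locally Lipschitz with $\norm{\nabla f}\le\omega$ almost everywhere, where $\omega\ge0$ is $\varepsilon$-Lipschitz and $0<\varepsilon\le1/500$. With $B=\E_\gamma\,\omega$,
\[
\Delta(\gamma^f,\gamma)\le C(\varepsilon+B+B^2).
\]
\end{theorem}

\subsection{The construction of the vector field}

\begin{lemma}\label{lem:sandwich}
If $u\ge0$ is $1$-Lipschitz, then there is $h\in C^1(\R^d)$ with $u^2\le h\le2u^2$ and $\Lip(\nabla h)\le8$.
\end{lemma}
\begin{proof}
Put $g(x)=\sup_y\{u(y)^2-2\norm{x-y}^2\}$ and $h(x)=\inf_y\{g(y)+4\norm{x-y}^2\}$. Since $u(y)^2\le2u(x)^2+2\norm{x-y}^2$, we have $h\le g\le2u^2$. Since $g(y)\ge u(x)^2-2\norm{x-y}^2$, we have $h\ge u^2$.

The function $h-4\norm\cdot^2$ is an infimum of affine functions, so it is concave. Similarly, $g+2\norm\cdot^2$ is convex. Therefore
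\[
h(x)+4\norm x^2=\inf_y\big\{g(y)+2\norm y^2+2\norm{y-2x}^2\big\}
\]
is a partial infimum of a jointly convex function, so it is convex. These two properties give $\Lip(\nabla h)\le8$.
\end{proof}

We will repeatedly use the following observation, obtained by minimizing over $v$:
\begin{equation}\label{eq:selfbound}
0\le h(x+v)\le h(x)+\ip{\nabla h(x)}v+\tfrac\beta2\norm v^2\ \text{ for all }v
\quad\Longrightarrow\quad\norm{\nabla h(x)}^2\le2\beta h(x).
\end{equation}

\begin{lemma}\label{lem:field}
Let $E$ be closed with $\gamma(E)\ge1/2$. There are a $C^1$ function $h\ge\operatorname{dist}(\cdot,E)^2$ and a $C^1$ vector field $w$ such that
\[
\delta w=h-\E_\gamma h,\qquad \E_\gamma h\le2,\qquad\norm{\nabla h}\le6\sqrt h,\qquad\Lip(w)\le8,\qquad\norm w\le12\sqrt h .
\]
\end{lemma}
\begin{proof}
We define $1$-Lipschitz functions $u_n\ge0$ with $\norm{u_n}_2^2\le1/2$. By \eqref{eq:dist} we can start from $u_0=\operatorname{dist}(\cdot,E)$. Given $u_n$, take $h_n$ from Lemma~\ref{lem:sandwich} and set
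\[
w_n=\int_0^\infty\nabla P_th_n\dd t=\int_0^\infty e^{-t}P_t\nabla h_n\dd t,\qquad u_{n+1}=\frac{\norm{w_n}}6 .
\]
For $t>0$, the matrix $\nabla^2P_th_n$ is continuous and has operator norm at most $8e^{-2t}$. Hence $w_n$ is $C^1$ and $4$-Lipschitz, and
\[
\delta w_n=-\int_0^\infty\partial_tP_th_n\dd t=h_n-\E_\gamma h_n .
\]
By \eqref{eq:selfbound}, $\norm{w_n}_2^2\le\norm{\nabla h_n}_2^2\le16\,\E_\gamma h_n\le32\norm{u_n}_2^2$. So $u_{n+1}$ is $1$-Lipschitz and $\norm{u_{n+1}}_2\le\norm{u_n}_2$, as required.

Let $h=\sum_{n\ge0}2^{-n}h_n$ and $w=\sum_{n\ge0}2^{-n}w_n$. Both series converge in $C^1$ on compact sets, because $u_n(x)\le1+\E\norm{x-\zeta}$ for every $n$. We obtain $h\ge u_0^2$, $\E_\gamma h\le2$, $\delta w=h-\E_\gamma h$ and $\Lip(w)\le8$. Also $\Lip(\nabla h)\le16$, so \eqref{eq:selfbound} gives $\norm{\nabla h}^2\le32h$. Finally, by the Cauchy--Schwarz inequality,
\[
\norm w^2\le2\sum_{n\ge0}2^{-n}\cdot36\,u_{n+1}^2\le144\sum_{n\ge0}2^{-(n+1)}h_{n+1}\le144h.\qedhere
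\]
\end{proof}

\subsection{The rearrangement along flow lines}

Let $w$ be a Lipschitz $C^1$ vector field with flow $(\Phi_u)_{u\in\R}$. For a constant $\kappa>0$, put
\[
a=\delta w+\kappa,\qquad A_u(x)=\int_0^ua(\Phi_vx)\dd v\quad(u\in\R).
\]

\begin{proposition}\label{prop:rearr}
Let $K\ge1$, $\eta\in(0,1]$, $\beta,\tau_0>0$ and $a_0\ge6K^2/\eta$. Suppose that $a$ and $f$ are $C^1$, and that at every point:
\begin{itemize}
\item[(i)] $a\ge a_0$, $\ \norm{\nabla w}_{\mathsf{op}}\le K$, $\ \norm w\le K\sqrt a$ and $\norm{\nabla a}\le K\sqrt a$;
\item[(ii)] $\norm{\nabla f}\le\beta\sqrt a$ and $\ip{\nabla f}w\le(1-\eta)a$;
\item[(iii)] $f\circ\Phi_{\tau_0}\le A_{\tau_0}$ and $f\circ\Phi_{-\tau_0}\ge A_{-\tau_0}$.
\end{itemize}
Set $\Gamma=8\eta^{-1}(\beta+K\tau_0)e^{3K^2\tau_0}$ and $\ell=\kappa\Gamma/\sqrt{a_0}$. Then $e^f\in L^1(\gamma)$ and
\[
\Delta(\gamma^f,\gamma)\le K\tau_0+K\Gamma+\ell+\ell^2/2 .
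\]
\end{proposition}
\begin{proof}
\emph{Step 1: estimates along the flow.} By (i), $|\ip{\nabla a}w|\le K^2a$. So for all $u\in\R$,
\begin{equation}\label{eq:flow}
e^{-K^2|u|}\le\frac{a(\Phi_ux)}{a(x)}\le e^{K^2|u|},\qquad\norm{(\nabla\Phi_u)^{\pm1}}_{\mathsf{op}}\le e^{K|u|}.
\end{equation}
By the chain rule,
\begin{equation}\label{eq:chain}
\norm{\nabla(f\circ\Phi_u)}\le\beta e^{2K^2|u|}\sqrt a,\qquad\norm{\nabla(a\circ\Phi_u)}\le Ke^{2K^2|u|}\sqrt a .
\end{equation}
For $u\ge0$ we have $3K^2u\le\eta A_u/2$. Hence, for $\eta'\in\{\eta,1\}$,
\begin{equation}\label{eq:upper}
\int_0^\infty e^{2K^2u-\eta'A_u(x)}\dd u\le\frac1{a(x)}\int_0^\infty a(\Phi_ux)\,e^{-\eta'A_u(x)/2}\dd u=\frac2{\eta'a(x)} .
\end{equation}
Moreover $1=\int_0^\infty a(\Phi_ux)e^{-A_u(x)}\dd u\le a(x)\int_0^\infty e^{K^2u-A_u(x)}\dd u$. The Cauchy--Schwarz inequality and \eqref{eq:upper} then give
\begin{equation}\label{eq:lower}
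\int_0^\infty e^{-A_u(x)}\dd u\ge\frac1{2a(x)} .
\end{equation}

\emph{Step 2: the map.} On the flow line through $x$, consider the two weights
\[
p(u,x)=e^{-A_u(x)},\qquad q(u,x)=e^{f(\Phi_ux)-A_u(x)} .
\]
By (ii), $\partial_u\log q\le-\eta\,a(\Phi_ux)\le-6K^2$. We have the cocycle identity $A_{u+v}(x)=A_u(x)+A_v(\Phi_ux)$. Together with (iii) at the point $\Phi_ux$, it gives
\[
q(u+\tau_0,x)\le p(u,x)\le q(u-\tau_0,x).
\]
So there is a unique $\tau(x)$ with
\begin{equation}\label{eq:tau}
\int_{\tau(x)}^\infty q(u,x)\dd u=\int_0^\infty p(u,x)\dd u,
\end{equation}
and $|\tau(x)|\le\tau_0$. Both weights decay at rate at least $6K^2$, so \eqref{eq:chain} allows differentiation in $x$ under the integrals. By the implicit function theorem, $\tau$ is $C^1$. Define
\[
S(x)=\Phi_{\tau(x)}(x),\qquad j(x)=q(\tau(x),x).
\]
By (ii) and \eqref{eq:upper}, the left side of \eqref{eq:tau} is at most $2j(x)/(\eta\,a(S(x)))$. Comparing with \eqref{eq:lower} and using \eqref{eq:flow},
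\begin{equation}\label{eq:j}
j\ge\tfrac\eta4\,e^{-K^2\tau_0}.
\end{equation}

\emph{Step 3: the gradient of $\tau$.} Fix $x$ and write $u^*=u+\tau(\Phi_ux)$. Apply \eqref{eq:tau} at $\Phi_ux$ and multiply by $e^{-A_u(x)}$. This gives $\int_{u^*}^\infty q(\cdot,x)=\int_u^\infty p(\cdot,x)$ for all $u$. Differentiating in $u$, and then setting $u=0$, we find
\begin{equation}\label{eq:timechange}
q(u^*,x)\,\frac{\mathrm du^*}{\mathrm du}=p(u,x),\qquad j\cdot\big(1+\ip{\nabla\tau}w\big)=1 .
\end{equation}
Now differentiate \eqref{eq:tau} in $x$, and substitute $u\mapsto u^*$ in the integral of $\nabla_xq$. With all gradients taken at fixed flow time,
\begin{align*}
j(x)\nabla\tau(x)&=\int_0^\infty p(u,x)\big[(\nabla_x\log q)(u^*,x)-(\nabla_x\log p)(u,x)\big]\dd u\\
&=\int_0^\infty p(u,x)\Big[\nabla(f\circ\Phi_v)(x)\big|_{v=u^*}-\int_u^{u^*}\nabla(a\circ\Phi_v)(x)\dd v\Big]\dd u .
\end{align*}
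Since $|u^*-u|\le\tau_0$, \eqref{eq:chain} bounds the norm of the last bracket by $(\beta+K\tau_0)e^{2K^2(u+\tau_0)}\sqrt{a(x)}$. By \eqref{eq:upper}, $j\norm{\nabla\tau}\le2(\beta+K\tau_0)e^{2K^2\tau_0}/\sqrt a$. Combining this with \eqref{eq:j},
\begin{equation}\label{eq:gradtau}
\max\{1,j\}\cdot\norm{\nabla\tau}\le\Gamma/\sqrt a .
\end{equation}

\emph{Step 4: the distortion.} Because $w\circ\Phi_u=(\nabla\Phi_u)w$, we have
\[
\nabla S=(\nabla\Phi_u)\big|_{u=\tau}\,(\Id+w\nabla\tau^{\top}).
\]
By \eqref{eq:timechange}, the last factor has determinant $1/j$ and inverse $\Id-j\,w\nabla\tau^\top$. The growth $\norm w\le K\sqrt a$ is cancelled by \eqref{eq:gradtau}, so
\[
\norm{(\nabla S)^{\pm1}}_{\mathsf{op}}\le e^{K\tau_0}(1+K\Gamma)
\]
everywhere. By Hadamard's global inverse function theorem, $S$ is a diffeomorphism of $\R^d$. This bound is then a Lipschitz constant for both $S$ and $S^{-1}$.

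\emph{Step 5: the pushforward.} Liouville's formula gives $\gamma(\Phi_ux)\det\nabla\Phi_u(x)=\gamma(x)e^{\kappa u-A_u(x)}$. Therefore
\[
e^{f(S(x))}\gamma(S(x))\det\nabla S(x)=\gamma(x)\,e^{\kappa\tau(x)}\,\frac{q(\tau(x),x)}{j(x)}=e^{\kappa\tau(x)}\gamma(x).
\]
Since $\tau$ is bounded, $e^f\in L^1(\gamma)$ and $S_\#\gamma^{\kappa\tau}=\gamma^f$. By \eqref{eq:gradtau}, the function $\kappa\tau$ is $\ell$-Lipschitz. Lemma~\ref{lem:loglip} and the triangle inequality finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pert}}

We may assume that $f$ is smooth. Indeed, mollifying at a scale below $1$ only replaces $\omega$ by $\omega+\varepsilon$. The mollified functions share a bound of the form $c(1+\norm x)+\varepsilon\norm x^2/2$, so their measures converge to $\gamma^f$, and Lemma~\ref{lem:compact} applies. We also normalize $\E_\gamma f=0$.

Let $b=1+B/\varepsilon$. By the Poincar\'e inequality, $\E_\gamma f^2\le\E_\gamma\omega^2\le\varepsilon^2b^2$. So the closed set $E=\{\omega\le2\varepsilon b,\ |f|\le2\varepsilon b\}$ has $\gamma(E)\ge1/2$. Write $r=\operatorname{dist}(\cdot,E)$. Comparing with a nearest point of $E$,
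\[
\norm{\nabla f}\le\varepsilon(2b+r),\qquad|f|\le\varepsilon\big(2b+2br+\tfrac12r^2\big)\le\tfrac\varepsilon2(2b+r)^2 .
\]
Take $h$ and $w$ from Lemma~\ref{lem:field}. Set $a_0=(42b)^2$ and $\kappa=\E_\gamma h+a_0\le2a_0$, so that $a=h+a_0$. Then $(2b+r)^2\le2a$, which gives
\[
\norm{\nabla f}\le2\varepsilon\sqrt a,\qquad|f|\le\varepsilon a .
\]
We apply Proposition~\ref{prop:rearr} with $K=12$, $\eta=1/2$ and $\beta=\tau_0=2\varepsilon$. Hypothesis (i) follows from Lemma~\ref{lem:field}, and $a_0\ge1764\ge6K^2/\eta$. Hypothesis (ii) holds because $\ip{\nabla f}w\le24\varepsilon a\le a/2$. For (iii), note that $e^{-K^2\tau_0}\ge1/2$. By \eqref{eq:flow},
\[
\pm A_{\pm\tau_0}(x)\ge\tau_0e^{-K^2\tau_0}a(\Phi_{\pm\tau_0}x)\ge\varepsilon\,a(\Phi_{\pm\tau_0}x)\ge|f(\Phi_{\pm\tau_0}x)| .
\]
Here $\Gamma\le C\varepsilon$ and $\ell\le84b\,\Gamma\le C(\varepsilon+B)$, and the theorem follows.\qed

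\section{The first phase of the localization process}\label{sec:first}

\subsection{Proof of Theorem~\ref{thm:crit}}

The law of $X(s)/\sqrt s$ is $\gamma^H$, where
\[
H(y)=\log\E_{X\sim\mu}\,e^{\sqrt s\ip Xy-s\norm X^2/2}
\]
is smooth and convex. We must bound $\Delta(\gamma^H,\gamma)$. Call $y$ \emph{good} if $\nu_s(\cdot\,|\sqrt s\,y)$ is $(\theta,D)$-sub-Gaussian. The difference $H(y+v)-H(y)$ is the log-Laplace transform of this measure at $\sqrt s\,v$. So for each good $y$ there is a vector $c_y$ with
\begin{equation}\label{eq:parab}
H(y+v)\le H(y)+\ip{c_y}v+\varepsilon\norm v^2/2+D\qquad\text{for all }v .
\end{equation}

\paragraph{Splitting the potential}
Define
\[
k(x)=\sup_v\{H(x+v)-\varepsilon\norm v^2\},\qquad\widetilde H(y)=\inf_x\{k(x)+\varepsilon\norm{y-x}^2\},\qquad G=\widetilde H-H .
\]
The function $k$ is finite by \eqref{eq:parab}, and it is convex as a supremum of convex functions. Its Moreau envelope $\widetilde H$ is therefore convex with a $2\varepsilon$-Lipschitz gradient. Since $k(x)\ge H(y)-\varepsilon\norm{y-x}^2$, we have $G\ge0$.

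If $y$ is good, take $x=y-c_y/(2\varepsilon)$. Then
\[
k(x)+\varepsilon\norm{y-x}^2=\sup_v\big\{H(y+v)-\ip{c_y}v-\varepsilon\norm v^2\big\}\le H(y)+D .
\]
Thus $\gamma^H(G\le D)\ge1/2$.

As $H$ is convex, $G$ satisfies the hypothesis of \eqref{eq:selfbound} with $\beta=2\varepsilon$ at every point, good or not. Hence $\norm{\nabla G}^2\le4\varepsilon G$, and $\sqrt G$ is $\sqrt\varepsilon$-Lipschitz on $\R^d$.

The measure $\gamma^{\widetilde H}$ is $(1-2\varepsilon)$-strongly log-concave and $1$-log-smooth. Let $F$ be the map from Theorem~\ref{thm:caf}, and let $\psi=\sqrt G\circ F$. Then $\psi$ is $\sqrt{2\varepsilon}$-Lipschitz and $F_\#\gamma^{-\psi^2}=\gamma^H$. It follows that
\begin{equation}\label{eq:split}
\Delta(\gamma^H,\gamma)\le2\varepsilon+\Delta(\gamma^{-\psi^2},\gamma).
\end{equation}

\paragraph{Bounding the mean of $\psi$}
Let $M=\E_\gamma\psi$. By Jensen's inequality and the Poincar\'e inequality, $\E_\gamma e^{-\psi^2}\ge e^{-M^2-2\varepsilon}$. Gaussian concentration then gives
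\[
\frac12\le\gamma^{-\psi^2}\big(\psi\le\sqrt D\big)\le\frac{\gamma(\psi\le\sqrt D)}{\E_\gamma e^{-\psi^2}}\le\exp\Big(M^2+2\varepsilon-\frac{(M-\sqrt D)_+^2}{4\varepsilon}\Big).
\]
Since $\log2+2\varepsilon\le1$, we get $M-\sqrt D\le2\sqrt\varepsilon\,(M+1)$. Hence $M\le2\sqrt D+4\sqrt\varepsilon$.

Apply Theorem~\ref{thm:pert} to $f=-\psi^2$ with $\omega=2\sqrt{2\varepsilon}\,\psi$. This $\omega$ has Lipschitz constant $4\varepsilon\le1/500$ and mean at most $C(\sqrt{\varepsilon D}+\varepsilon)$. Together with \eqref{eq:split}, this proves the theorem.\qed

\subsection{Verifying Condition~\ref{cond:typ}}

\begin{lemma}\label{lem:change}
Let $\rho$ be a distribution whose localized measures $\rho_s(\cdot\,|\,z)$ are $(\theta,0)$-sub-Gaussian for all $z$. If $1+\chi^2(\mu\,\|\,\rho)\le e^D$, then $\mu$ satisfies Condition~\ref{cond:typ} with parameters $(s,\,2\theta,\,D/2+1)$.
\end{lemma}
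\begin{proof}
Let $u=\mathrm d\mu/\mathrm d\rho$ and $U_i(z)=\E_{\rho_s(\cdot|z)}\,u^i$ for $i=1,2$. Then $\nu_s=u\rho_s/U_1$. Let $c$ be the center of $\rho_s(\cdot\,|\,z)$. The Cauchy--Schwarz inequality gives
\[
\E_{\nu_s}\,e^{\ip v{X-c}}\le\frac{\sqrt{U_2}}{U_1}\,e^{\theta\norm v^2}.
\]
The measure $\xi_s$ has density $U_1$ with respect to the law of $X(s)$ under $X\sim\rho$. So Jensen's inequality gives $\E_{\xi_s}[\sqrt{U_2}/U_1]\le(\E_\rho u^2)^{1/2}\le e^{D/2}$. By Markov's inequality, the prefactor is at most $2e^{D/2}$ with probability at least $1/2$.
\end{proof}

An $m$-strongly log-concave $\rho$ satisfies the hypothesis with $\theta=1/m$, since its localized measures are again $m$-strongly log-concave. The uniform distribution on $\{\pm1\}^d$ satisfies it with $\theta=1$, by Hoeffding's lemma.

\begin{proof}[Proof of Corollary~\ref{cor:hyper}]
Take $s=1/(e^{2t}-1)$, so that $2s\le1/2000$ for $t\ge5$. Apply Lemma~\ref{lem:change} with $\theta=1$, and then Theorem~\ref{thm:crit}. After a dilation, this gives the stated bound for $\Delta\big(\xi^{\OU}_t,\N(0,\Id/(1+s))\big)$. Replacing the last Gaussian by $\gamma$ costs $\frac12\log(1+s)\le s$.
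\end{proof}

\begin{proposition}\label{prop:first}
Under Assumption~\ref{as:tail}, for every $r\ge C\Lambda^2$,
\[
\Delta\big(\mu*\N(0,r\,\Id),\ \N(0,r\,\Id)\big)\le\tfrac12 .
\]
\end{proposition}
\begin{proof}
The left side equals $\Delta(\xi_s,\N(0,s\,\Id))$ with $s=1/r$.

In case (a), Markov's inequality gives $\E_{\nu_s}e^{\norm X^2/\lambda^2}\le2e$ with probability at least $1/2$. Since $\ip vX\le\norm X^2/\lambda^2+\lambda^2\norm v^2/4$, Condition~\ref{cond:typ} holds with parameters $(s,\lambda^2/2,2)$. In case (c), Lemma~\ref{lem:change} gives the parameters $(s,2/m,D/2+1)$. In both cases, Theorem~\ref{thm:crit} bounds the left side by $1/4$ once $C$ is large.

For case (b) we use a standard second moment computation, which also appears in \cite{LZ26}. Assume $\E X=0$, let $X'$ be an independent copy of $X$, and put $r_1=2\sigma^2\sqrt d$ and $\mu_1=\mu*\N(0,r_1\Id)$. Then
\begin{align*}
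1+\chi^2\big(\mu_1\,\|\,\N(0,r_1\Id)\big)&=\E\,e^{\ip X{X'}/r_1}\le\E\,e^{\sigma^2\norm X^2/(2r_1^2)}=\E\,e^{\sigma\ip X\zeta/r_1}\\
&\le\E\,e^{\sigma^4\norm\zeta^2/(2r_1^2)}=\Big(1-\frac1{4d}\Big)^{-d/2}\le e .
\end{align*}
So $\mu_1$ falls under case (c) with $m=1/r_1$ and $D=1$. For $r\ge Cr_1$, the measure $\mu*\N(0,r\,\Id)$ is thus within $1/4$ of $\N(0,(r-r_1)\Id)$ in $\Delta$. That Gaussian is within $1/4$ of $\N(0,r\,\Id)$.
\end{proof}

\section{The concatenation of transport maps and its applications}\label{sec:appl}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $r=1+C\Lambda^2$ with $C$ from Proposition~\ref{prop:first}, and let $T=\frac12\log(1+r)$. Then $\xi^{\OU}_T$ is the law of $e^{-T}(X+\sqrt r\,\zeta)$, and $e^{-2T}r\in[\frac12,1]$. So there is a bijection $S_1$ with $(S_1)_\#\gamma=\xi^{\OU}_T$, $\Lip(S_1)\le2$ and $\Lip(S_1^{-1})\le2\sqrt2$.

By Assumption~\ref{as:smooth} and \eqref{eq:hess}, Lemma~\ref{lem:KM} applies with
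\[
\beta_t=L+1,\qquad\alpha_t=\min\Big\{L-1,\ \frac1{e^{2t}-1}\Big\}.
\]
We have $\int_0^\infty\alpha_t\dd t\le\frac12+\frac12\log L$. This is trivial for $L=1$, and otherwise follows by splitting the integral where the two terms are equal. We obtain a bijection $S_2$ with $(S_2)_\#\xi^{\OU}_T=\mu$, $\Lip(S_2)\le(1+r)^{(L+1)/2}$ and $\Lip(S_2^{-1})\le\sqrt{eL}$. The map $S=S_2\circ S_1$ has the stated bounds, since $2\sqrt{2e}<5$.

Suppose instead that $\mu$ is log-concave, and rescale so that $\Lambda=1$. The Brascamp--Lieb inequality gives $\cov(\nu_s)\preceq\Id/s$. By \eqref{eq:hess}, Lemma~\ref{lem:KM} applies with $\beta_t=1$ and $\alpha_t=1/(e^{2t}-1)$. The composed map is $2e^T$-Lipschitz, and $T$ is now a universal constant.\qed

\subsection{The sharp thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) By scaling, assume $r=1$ and $\alpha>1/2$. Constants $c_i$ may depend on $\mu$. We have $\mu*\gamma=\gamma^H$, where $H(y)=\log\E\,e^{\ip Xy-\norm X^2/2}$. Let $n(y)^2$ be the second moment of $\nu_1(\cdot\,|\,y)$. The mean of this measure is $\nabla H(y)$, so $\norm{\nabla H}\le n$. Also
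\[
\KL\big(\nu_1(\cdot\,|\,y)\,\|\,\mu\big)=\ip{\nabla H(y)}y-\tfrac12n(y)^2-H(y).
\]
Jensen's inequality gives $H(y)\ge-c_1(1+\norm y)$. Now \eqref{eq:DV} with $g=\alpha\norm\cdot^2$ yields
\[
\big(\alpha+\tfrac12\big)n(y)^2\le n(y)\norm y+c_2(1+\norm y).
\]
Hence $\limsup_{\norm y\to\infty}\norm{\nabla H(y)}/\norm y\le(\alpha+\frac12)^{-1}<1$. Fix $\vartheta$ strictly between $(\alpha+\frac12)^{-1}$ and $1$. Then $|H(y)|\le\vartheta\norm y^2/2+c_3$. Moreover $\norm{\nabla H(y)}\le\vartheta\sqrt{\norm y^2+a_0}$ for all $y$, provided $a_0$ is large enough.

We apply Proposition~\ref{prop:rearr} with $f=H$, $w(y)=y$ and $\kappa=d+a_0$. In this case
\[
a(y)=\norm y^2+a_0,\qquad\Phi_uy=e^uy,\qquad A_u(y)=\tfrac12(e^{2u}-1)\norm y^2+a_0u .
\]
Hypotheses (i) and (ii) hold with $K=2$, $\beta=1$ and $\eta=1-\vartheta$, for large $a_0$. Choose $\tau_0$ with $1-e^{-2\tau_0}=\vartheta$, and enlarge $a_0$ so that $a_0\tau_0\ge c_3$. Then the bound on $|H|$ gives (iii). Thus $\Delta(\mu*\gamma,\gamma)<\infty$.

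(ii) Choose $s_0\in(\ell,2\alpha)$ and let $T=\frac12\log(1+1/s_0)$. By (i), $\xi^{\OU}_T$ is a Lipschitz image of $\gamma$. For $s\ge s_0$, the Brascamp--Lieb inequality gives $\cov(\nu_s)\preceq\Id/(s-\ell)$. By \eqref{eq:hess}, Lemma~\ref{lem:KM} applies on $(0,T)$ with the constant $\beta_t=s_0(1+\ell)/(s_0-\ell)$ and $\alpha_t=1/(e^{2t}-1)$. Composing the two maps finishes the proof.
\end{proof}

\subsection{Mixtures of strongly log-concave and log-smooth distributions}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Write $\rho\propto e^{-U}$, $\mu=\pi*\rho$, $f=\log(\mu/\rho)$ and $\varepsilon=L^2/(\alpha m)\le1/500$. Let $p_y(\mathrm dx)\propto e^{-U(y-x)}\pi(\mathrm dx)$, and define
\[
n(y)^2=\E_{p_y}\norm W^2,\qquad N(y)^2=\frac1\alpha\log\E_{p_y}e^{\alpha\norm W^2}.
\]
Both are finite, since $e^{-U}$ is bounded. The average of $p_y$ over $y\sim\mu$ is $\pi$. So Jensen's inequality gives $n\le N$ and $\E_\mu N\le\sqrt{D/\alpha}$. Since $\nabla f(y)=\E_{p_y}[\nabla U(y)-\nabla U(y-W)]$, we have $\norm{\nabla f}\le Ln$.

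Fix $y$ and $y'$. Up to a constant, $\log(\mathrm dp_y/\mathrm dp_{y'})$ equals $g(x)=U(y'-x)-U(y-x)$, which is $L\norm{y-y'}$-Lipschitz. Therefore
\[
\KL(p_y\,\|\,p_{y'})+\KL(p_{y'}\,\|\,p_y)=\E_{p_y}g-\E_{p_{y'}}g\le L\norm{y-y'}\big(n(y)+N(y')\big).
\]
By \eqref{eq:DV}, the left side is at least $\alpha\big(n(y)^2-N(y')^2\big)$. Hence $n(y)\le N(y')+\frac L\alpha\norm{y-y'}$, and
\[
\norm{\nabla f(y)}\le\omega(y):=L\inf_{y'}\Big\{N(y')+\frac L\alpha\norm{y-y'}\Big\}.
\]
The function $\omega$ is $(L^2/\alpha)$-Lipschitz and at most $LN$. Since $L/\alpha\le\varepsilon\le1$,
\[
\E_\rho\,\omega\le\E_\mu\,\omega+\frac{L^2}\alpha\,\E_\pi\norm W\le2L\sqrt{D/\alpha}.
\]
Let $F$ be the map from Theorem~\ref{thm:caf}. The gradient of $f\circ F$ is dominated by $m^{-1/2}\omega\circ F$. This function is $\varepsilon$-Lipschitz and has Gaussian mean at most $2\sqrt{\varepsilon D}$. Theorem~\ref{thm:pert} gives $\Delta(\gamma^{f\circ F},\gamma)\le C(1+\varepsilon D)$. It remains to compose with $F$, which carries $\gamma^{f\circ F}$ to $\mu$.
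\end{proof}

\appendix

\section{Omitted proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
By tightness and the Lipschitz bound, the points $S_n(0)$ stay bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a map $S$. This map has the same bounds and satisfies $S_\#\pi=\pi'$. If $k>0$, its image is closed. The image is also open, by invariance of domain, so $S$ is onto.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:KM}]
The curve $\xi^{\OU}_t$ solves the continuity equation with velocity $-\nabla\log(\xi^{\OU}_t/\gamma)$. On $[t_1,t_2]\subset(0,T)$, this velocity is smooth and uniformly Lipschitz in space. So its backward flow carries $\xi^{\OU}_{t_2}$ to $\xi^{\OU}_{t_1}$. By Gr\"onwall's inequality, the backward flow multiplies distances by a factor between $\exp(-\int_{t_1}^{t_2}\alpha_t\dd t)$ and $\exp\int_{t_1}^{t_2}\beta_t\dd t$. Let $t_1\to0$ and $t_2\to T$, and apply Lemma~\ref{lem:compact}.
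\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loglip}]
Fix $x$, $t>0$ and a unit vector $v$, and write $\sigma_t=\sqrt{1-e^{-2t}}$. Let $Z$ have density proportional to $e^{g(e^{-t}x+\sigma_tz)}\gamma(z)$, and put $Y=e^{-t}x+\sigma_tZ$. Then $\partial_v\log P_te^g(x)=e^{-t}\E\,\partial_vg(Y)$, and
\[
\partial_v^2\log P_te^g(x)=\frac{e^{-2t}}{\sigma_t}\,\mathbf{Cov}\big(\partial_vg(Y),\ip vZ\big).
\]
Integration by parts gives $\E\ip vZ^2=1+\sigma_t\E[\ip vZ\,\partial_vg(Y)]$. Hence $(\E\ip vZ^2)^{1/2}\le1+\sigma_t\ell$. So Lemma~\ref{lem:KM} applies to $\mu=\gamma^g$ with $T=\infty$ and $\alpha_t=\beta_t=e^{-2t}(\ell/\sigma_t+\ell^2)$. The integral of this function is $\ell+\ell^2/2$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The exponent $L+1$ is optimal}

Fix $L\ge1$ and let $R\ge1$. Let $W\in\R$ have density proportional to $|x|^Le^{-x^2/(2R^2)}$, and let $\mu$ be the law of $W+\zeta$. Assumption~\ref{as:tail}(a) holds with $\lambda=\cO_L(R)$.

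We check Assumption~\ref{as:smooth}. The measure $\xi^{\OU}_t$ is the law of $e^{-t}W+\zeta$. So $(\log\xi^{\OU}_t)''=e^{-2t}\Var(Y)-1$, where $Y$ has density proportional to $|x|^Le^{zx-px^2/2}$ for some $z\in\R$ and $p=e^{-2t}+R^{-2}$. It suffices to show that $\Var(Y)\le(L+1)/p$. By scaling and symmetry, take $p=1$ and $z\ge0$. Integration by parts gives $\E[Y^2-zY]=L+1$, so
\[
\Var(Y)=L+1-\E Y\,(\E Y-z).
\]
Here $\E Y-z=\frac{\mathrm d}{\mathrm dz}\log\E|z+\zeta|^L\ge0$, because $z\mapsto\E|z+\zeta|^L$ is even and convex. This proves the claim.

The distribution $\mu$ is symmetric, and its density at the origin is $\cO_L(R^{-(L+1)})$. If $\mu$ is a $K$-Lipschitz image of a standard Gaussian of any dimension, then the Gaussian isoperimetric inequality gives $\mu(0)\ge1/(K\sqrt{2\pi})$. Hence $K=\Omega_L(R^{L+1})$.

\subsection{The heat flow map need not be Lipschitz}

Let $W\in\R^2$ have density $\pi\propto\exp(-\frac12\max\{x_1^2,x_2^2\})$, and let $\mu$ be the law of $W+\zeta$. This distribution is log-concave and sub-Gaussian. We have
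\[
\nabla^2\log\frac{\xi^{\OU}_t}{\gamma}(y)=e^{-2t}\cov(p_{t,y}),\qquad p_{t,y}(x)\propto\pi(x)\,e^{e^{-t}\ip xy-e^{-2t}\norm x^2/2}.
\]
By the Brascamp--Lieb inequality, this matrix lies between $0$ and $\Id$. So Assumption~\ref{as:smooth} holds with $L=1$.

Let $\Psi_t$ be the forward flow of $-\nabla\log(\xi^{\OU}_t/\gamma)$. Distances do not increase along this flow. The Kim--Milman map is the inverse of $\lim_{t\to\infty}\Psi_t$. If it were $K$-Lipschitz, we would therefore have $\norm{\partial_2\Psi_T}\ge1/K$ everywhere, for every $T$.

By symmetry, the flow fixes the origin and preserves the first axis, and the Hessian is diagonal on that axis. The velocity is $1$-Lipschitz, so $y_t=\Psi_t(R,0)$ has first coordinate at least $e^{-t}R$. Moreover,
\[
\norm{\partial_2\Psi_T(R,0)}=\exp\Big(-\int_0^Te^{-2t}\,\Var_{p_{t,y_t}}(x_2)\dd t\Big).
\]
Fix $t$ and let $R\to\infty$. Under $p_{t,y_t}$, the coordinate $x_1$ tends to infinity in probability. Given $x_1$, the coordinate $x_2$ has density proportional to $\exp\big(-\frac12(x_2^2-x_1^2)_+-\frac12e^{-2t}x_2^2\big)$, whose variance tends to $e^{2t}$. So the integrand, which is at most $1$, tends to $1$. Thus $\norm{\partial_2\Psi_T(R,0)}\to e^{-T}$. This is a contradiction once $T>\log K$.

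\subsection{The scale $\sigma^2\sqrt d$ in Proposition~\ref{prop:first} is necessary}

Let $X$ equal $0$ with probability $1/2$, and be standard Gaussian otherwise. Case (b) holds with $\sigma=1$. For $r\ge1$, the mean norms of the two components of $\mu*\N(0,r\,\Id)$ differ by $(\sqrt{r+1}-\sqrt r)\,\E\norm\zeta$. So the norm has variance $\Omega(d/r)$. Under a $K$-Lipschitz image of $\gamma$, this variance is at most $K^2$. Hence $K=\cO(\sqrt r)$ requires $r=\Omega(\sqrt d)$.

\end{document}
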